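# Opinion Leader Dynamics Revisited: How Cones and Inner Products Explain Token Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Song (2026) model sparse attention by two flows on the unit sphere, one driven by fixed representatives and the other by a sparse interaction graph. Their two main theorems state that token groups converge exponentially to distinct directions. We give short, self-contained proofs of both under the original hypotheses. The force in each model stays inside a convex cone, so one lemma gives well-posedness and cap invariance for both. Convergence then follows from one Euclidean inequality per model: a **two-point inequality** for the explicit velocity field, and a **two-time inequality** for the mean of an implicit component. We need neither geodesic convexity nor calculus in Wasserstein space. All original rates are retained, and the graph-dependent prefactor in the implicit theorem improves to $\pi/2$.

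## 1 Introduction

The layers of a Transformer can be viewed as time steps that move tokens on a sphere (Geshkovski et al., 2025). With dense attention, sufficiently concentrated tokens collapse to one point (Chen et al., 2025). Liu and Song (2026) show that two idealizations of sparse attention keep several groups apart, each converging to its own *opinion leader*. We ask: *how much machinery does this conclusion require?*

The original proofs, which are the only ones we know, treat the two models separately. One combines a spherical Hessian bound with geodesic convexity and the first variation of distance. The other constructs a flow in a product Wasserstein space and proves that its variance decays. It then bounds the metric speed of the flow to obtain a limit.

**Our contributions.** We write both models as

$$
\dot x=\mathbf P_x^\perp F,\qquad \mathbf P_x^\perp F=F-\langle F,x\rangle x,
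$$

and work with the unprojected force $F\in\mathbb R^d$.

1. **Both models: invariance from a convex cone.** A spherical cap is the set of unit vectors in a convex cone. Adding a force from that cone and normalizing cannot take a token out of the cap.

2. **Explicit opinion leader dynamics: contraction of chords.** A direct computation shows that any two tokens in a cap approach each other in Euclidean distance. Concavity of the sine transfers the estimate to spherical distance without loss.

3. **Implicit opinion leader dynamics: one inequality for the rate and the limit.** The degree-weighted mean $M_t$ of a component satisfies
$$
\langle \dot M_t,M_s\rangle\ \ge\ \kappa\,(1-|M_t|^2)\qquad\text{for all }s,t\ge0 .
$$
Equal times give the rate $\kappa$. Unequal times bound the distance to the limit by $\pi/2$ times the current standard deviation.

Theorems 2.2 and 2.5 below contain all assertions of Theorems 2.3 and 2.6 of Liu and Song (2026). We assume no result from that paper.

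## 2 Opinion Leader Dynamics

Throughout, $\beta>0$, $|\cdot|$ is the Euclidean norm, and $d_{\mathbb S}$ is geodesic distance on $\mathbb S^{d-1}$. The Wasserstein distance $W_2$ is taken with respect to $d_{\mathbb S}$. The closed cap of radius $\alpha$ about $u$ is $S_\alpha^+(u)$.

### 2.1 Explicit Opinion Leader Dynamics

Fix $m\ge2$ representatives, with unit directions $\ell_b$, magnitudes $r_b>0$ and weights $\rho_b>0$. Set

$$
f_b(x)=\rho_br_be^{\beta r_b\langle x,\ell_b\rangle},\qquad
F(x)=\sum_{b=1}^m f_b(x)\ell_b,\qquad
v(x)=\mathbf P_x^\perp F(x).
$$

Then $v$ is the spherical gradient of $\Phi(x)=\beta^{-1}\sum_b\rho_be^{\beta r_b\langle x,\ell_b\rangle}$. Let $\phi_t$ be its flow. Group $a$ has an arbitrary initial law $\mu_0^a$ and mass $\omega_a>0$, where $\sum_a\omega_a=1$. Put $\mu_t^a=(\phi_t)_\#\mu_0^a$ and $\mu_t=\sum_a\omega_a\mu_t^a$.

For a cap radius $\alpha$, write $\theta_{ab}=d_{\mathbb S}(\ell_a,\ell_b)$ and define

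$$
\underline f_a=\rho_ar_ae^{\beta r_a\cos\alpha},\qquad
\overline f_{ab}=\rho_br_be^{\beta r_b\cos(\theta_{ab}-\alpha)},
$$

$$
\begin{aligned}
\mathbf I_a&=\underline f_a\sin^2\alpha-\sin\alpha\sum_{b\ne a}\overline f_{ab}\sin(\theta_{ab}-\alpha),\\
\mathbf H_a&=\underline f_a(\cos\alpha-\beta r_a\sin^2\alpha)-\sum_{b\ne a}\overline f_{ab}(1+\beta r_b).
\end{aligned}
$$

**Assumption 2.1 (Geometric separation and dominance).** Each $\mu_0^a$ has a nonzero mean, with direction $c_a$. There are $\delta,\Delta,\eta>0$ and $\alpha\in(0,\pi/2)$, with $\delta+\eta<\alpha$ and $2(\alpha+\eta)<\Delta$, such that for all $a\neq b$,

$$
\operatorname{supp}\mu_0^a\subseteq S_\delta^+(c_a),\quad
d_{\mathbb S}(\ell_a,c_a)\le\eta,\quad
d_{\mathbb S}(c_a,c_b)\ge\Delta,\quad
\mathbf I_a>0,\quad \mathbf H_a>0 .
$$

**Theorem 2.2 (Exponential convergence to separated attractors).** *Let Assumption 2.1 hold, and write $S_a=S_\alpha^+(\ell_a)$.*

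*(i) The caps $S_a$ are disjoint and forward invariant. The potential $\Phi$ has exactly one critical point $u_a$ in $S_a$. It is an interior, nondegenerate, attracting local maximizer, and its basin $B_a$ satisfies*

$$
\operatorname{supp}\mu_0^a\subseteq S_{\delta+\eta}^+(\ell_a)\Subset\operatorname{int}S_a\subseteq B_a .
$$

*(ii) We have $d_{\mathbb S}(u_a,\ell_a)\le\alpha$ and $d_{\mathbb S}(u_a,c_a)\le\alpha+\eta$. For $a\ne b$,*

$$
d_{\mathbb S}(u_a,u_b)\ge d_{\mathbb S}(c_a,c_b)-2(\alpha+\eta)\ge\Delta-2(\alpha+\eta)>0 .
$$

*In particular, $\mu_\infty=\sum_a\omega_a\delta_{u_a}$ has exactly $m$ support points.*

*(iii) Put $D_{0,a}^2=\int d_{\mathbb S}(x,u_a)^2\,d\mu_0^a(x)$, $D_0^2=\sum_a\omega_aD_{0,a}^2$ and $\mathbf H_{\min}=\min_a\mathbf H_a$. For all $t\ge0$, the measure $\mu_t^a$ is supported in $S_a$, and*

$$
W_2(\mu_t^a,\delta_{u_a})\le D_{0,a}e^{-\mathbf H_at},\qquad
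W_2(\mu_t,\mu_\infty)\le D_0e^{-\mathbf H_{\min}t}\le(\alpha+\delta+\eta)e^{-\mathbf H_{\min}t}.
$$

In our proof, $\mathbf I_a>0$ ensures that $F$ maps $S_a$ into the interior of the cone over $S_a$. The constant $\mathbf H_a$ is a contraction rate for all chords of $S_a$. Appendix C.2 gives the proof.

### 2.2 Implicit Opinion Leader Dynamics

Fix points $p_1,\dots,p_n$ in a metric space $(\mathcal Z,d_{\mathcal Z})$ and a radius $R>0$. The graph $G_R$ has adjacency entries $A_{ij}=\mathbf 1\{d_{\mathcal Z}(p_i,p_j)\le R\}$ and degrees $d_i=\sum_jA_{ij}$. Note that $A_{ii}=1$.

**Assumption 2.3 (Separated interaction scales).** With $T$ ranging over the spanning trees on $\{1,\dots,n\}$,

$$
\max_i\min_{j\ne i}d_{\mathcal Z}(p_i,p_j)\ \le\ R\ <\ \min_T\max_{\{i,j\}\in T}d_{\mathcal Z}(p_i,p_j).
$$

Thus $G_R$ contains no spanning tree, and each node is adjacent to another node. So there are $K\ge2$ components $\mathcal I_k$, each of size $n_k\ge2$. For $i,j\in\mathcal I_k$, set

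$$
\mathsf P_{ij}=\frac{A_{ij}}{d_i},\qquad
w_i=\frac{d_i}{\sum_{l\in\mathcal I_k}d_l},\qquad
\chi_k=\frac1{n_k\min_{l\in\mathcal I_k}w_l}.
$$

Since $w_i\mathsf P_{ij}=w_j\mathsf P_{ji}$, the matrix $\mathsf P$ is self-adjoint on $\ell^2(\mathcal I_k,w)$. Its second-largest eigenvalue is $1-\lambda_k$, where $\lambda_k>0$ is the normalized Laplacian gap.

Node $i$ carries a probability measure $\nu_{i,t}$ on the sphere. These measures evolve along the characteristics of

$$
\partial_t\nu_{i,t}+\operatorname{div}^\circ(\nu_{i,t}\,v_{i,t})=0,\qquad
v_{i,t}(x)=\mathbf P_x^\perp\sum_j\mathsf P_{ij}\int e^{\beta\langle x,y\rangle}y\,d\nu_{j,t}(y). \tag{1}
$$

Dirac initial data give the finite particle system. The full token distribution is $\mu_t=\frac1n\sum_i\nu_{i,t}$. With $\widehat\mu_t^k=\sum_{i\in\mathcal I_k}w_i\nu_{i,t}$, the mean and variance of component $k$ are

$$
M_t^k=\int x\,d\widehat\mu_t^k(x),\qquad
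V_t^k=\frac12\iint|x-y|^2\,d\widehat\mu_t^k(x)\,d\widehat\mu_t^k(y)=1-|M_t^k|^2 .
$$

**Assumption 2.4 (Concentrated and separated initial states).** For some $\alpha\in[0,\pi/4)$ and unit vectors $u_1,\dots,u_K$ at pairwise spherical distance greater than $2\alpha$, we have $\operatorname{supp}\nu_{i,0}\subseteq S_\alpha^+(u_k)$ whenever $i\in\mathcal I_k$.

Put $\kappa_k=\lambda_k\cos(2\alpha)e^{\beta\cos(2\alpha)}$ and $\kappa_{\min}=\min_k\kappa_k$.

**Theorem 2.5 (Componentwise exponential consensus).** *Let Assumptions 2.3 and 2.4 hold. Then Eq. 1 has a unique global characteristic solution, and $\operatorname{supp}\nu_{i,t}\subseteq S_\alpha^+(u_k)$ for all $i\in\mathcal I_k$ and $t\ge0$. There are distinct points $x_\infty^k\in S_\alpha^+(u_k)$ such that, for all $t\ge0$,*

$$
\Big(\sum_{i\in\mathcal I_k}w_iW_2^2(\nu_{i,t},\delta_{x_\infty^k})\Big)^{1/2}
\le\frac\pi2\,(V_t^k)^{1/2}\le\frac\pi2\,(V_0^k)^{1/2}e^{-\kappa_kt}. \tag{2}
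$$

*With $\mu_\infty=\sum_k\frac{n_k}{n}\delta_{x_\infty^k}$, we also have*

$$
W_2(\mu_t,\mu_\infty)\le\frac\pi2\Big(\sum_k\frac{n_k}{n}\chi_kV_0^k\Big)^{1/2}e^{-\kappa_{\min}t}. \tag{3}
$$

The original bounds assign component $k$ the prefactor $C_k=2e^\beta/\kappa_k$ in place of $\pi/2$. The proof shows that $\lambda_k\le1$, so $C_k\ge2/\lambda_k>\pi/2$ and the original bounds follow. On path graphs, $C_k$ grows like $n_k^2$. The left side of Eq. 2 is at least $(V_t^k)^{1/2}$, so no prefactor below $1$ is possible. Appendix C.3 gives the proof.

## 3 Comparison with the Original Proofs

| Step | Liu and Song (2026) | This paper |
|---|---|---|
| Implicit well-posedness | Fixed point on curves of measures | Picard–Lindelöf |
| Cap invariance | A boundary computation for each model | One cone lemma |
| Explicit rate | Spherical Hessian, geodesic convexity, logarithm map, first variation of distance | Two-point inequality, Eq. 6 |
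| Implicit variance decay | Decompositions of variance and Dirichlet form, lower Poincaré bound | Eq. 10 at equal times |
| Implicit limit | Slope estimate, upper Poincaré bound, metric derivative, completeness, identification of the limit | Eq. 10 at unequal times |

**What is retained.** The termwise estimates that produce $\mathbf I_a$ and $\mathbf H_a$ follow Liu and Song. So do the choice of variance, the symmetrization, the use of the spectral gap, and the trace argument for $\lambda_k\le1$. We reprove each of these.

**What is removed.** The largest saving is in the last row. The original proof uses symmetry to compute the scalar $\dot V_t$. We keep the vector $\dot M_t$, which turns out to be a nonnegative combination of tokens. The mean therefore never moves backward in the direction of any of its earlier values. This locates the limit without an estimate on the length of the trajectory, which was also the source of the factor $1/\lambda_k$ in $C_k$.

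## 4 Conclusions

Both clustering theorems follow from elementary geometry in the ambient space. A convex cone confines each group, and one inner-product inequality drives it to a point. The argument covers general initial measures, keeps the original rates, and removes the graph from the prefactor of the componentwise estimate.

## AI Use Statement

This paper was written by an AI system. The proofs have not been machine-checked, and no claim relies on numerical computation.

# Appendix

## A Discussion and Future Work

The implicit proof uses only that the kernel is smooth, symmetric and positive on the cap. For any such kernel, Theorem 2.5 holds with $e^{\beta\cos(2\alpha)}$ replaced by the minimum of the kernel over pairs of points in the cap.

The cone lemma also allows directed graphs and every $\alpha<\pi/2$. Our two-time inequality needs symmetry and $\alpha<\pi/4$, so causal masks and wider caps would require a further idea. We do not revisit the separate corollary of Liu and Song on arbitrary initialization, which applies the Łojasiewicz convergence theorem.

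## B Related Work

**Attention Dynamics.** The models and the statements reproved here are due to Liu and Song (2026). For dense attention, Geshkovski et al. (2025) prove collapse from an open hemisphere, and Chen et al. (2025) obtain explicit Wasserstein rates on small caps. Wu et al. (2024) prove exponential collapse under attention masks in discrete time. Ye (2026) gives explicit rates for pairwise non-obtuse tokens. That argument uses a positive lower bound on all attention weights, which a sparse graph lacks. The explicit model resembles a modern Hopfield network, for which Ramsauer et al. (2021) prove retrieval by invariance and contraction near a stored pattern.

**Consensus on Spheres.** Obtaining invariance from convexity in the ambient space is an established idea (Thunberg et al., 2018), and Thunberg and Sidorenko (2026) study normalized conical combinations in discrete time. Lemma C.1 combines this idea with the usual derivation of the flow from normalized residual layers (Geshkovski et al., 2025; Ye, 2026). Its error estimate and our use of a one-sided Lipschitz bound are textbook techniques (Hairer et al., 1993). For the constant kernel, Frouvelle and Liu (2018) use monotonicity of the length of the mean. They also compute the evolution of chords under a spatially constant force, a computation that Eq. 6 extends.

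## C Supplementary Proofs

### C.1 The Cone Lemma

Let $\Xi$ be a compact metric space of labels, and give $C(\Xi;\mathbb R^d)$ the supremum norm. Let $F$ map this space to itself and be Lipschitz on bounded sets. With operations taken label by label, consider

$$
\dot X=F(X)-\langle F(X),X\rangle X. \tag{4}
$$

For $0\le\alpha<\pi/2$, the cap $S=S_\alpha^+(u)$ consists of the unit vectors in the convex cone

$$
\mathcal K=\{z\in\mathbb R^d:\langle z,u\rangle\ge|z|\cos\alpha\}.
$$

**Lemma C.1 (Cone invariance).** *Suppose that $F(X)$ is $\mathcal K$-valued whenever $X$ is $S$-valued. Then every $S$-valued initial condition has a unique global solution of Eq. 4, and this solution stays $S$-valued.*

*Proof.* The Picard–Lindelöf theorem in a Banach space gives a unique local solution. Since

$$
\tfrac d{dt}(1-|X|^2)=-2\langle F(X),X\rangle(1-|X|^2),
$$

sphere-valued solutions stay on the sphere and are therefore global. By Grönwall's inequality, their flow $\psi_t$ is $e^{Lt}$-Lipschitz for some $L\ge0$.

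For small $h>0$, define the normalized residual step

$$
T_h(X)=\frac{X+hF(X)}{|X+hF(X)|}.
$$

It preserves $S$-valued functions because $\mathcal K$ is a convex cone. Both $T_h(X)$ and $\psi_h(X)$ equal $X+h\mathbf P_X^\perp F(X)+O(h^2)$, uniformly over sphere-valued $X$. Adding the errors of $N$ steps of size $t/N$ gives

$$
\|T_{t/N}^N(X_0)-\psi_t(X_0)\|\le Ne^{Lt}\,O(t^2/N^2)\longrightarrow0 .
$$

As $S$ is closed, $\psi_t(X_0)$ is $S$-valued. ∎

Both proofs below pass from chords to arcs through the concavity of the sine:

$$
\tau\sin\theta\le\sin(\tau\theta),\qquad 0\le\tau\le1,\quad0\le\theta\le\pi/2. \tag{5}
$$

### C.2 Explicit Opinion Leader Dynamics: Proof of Theorem 2.2

The caps are disjoint because $\theta_{ab}\ge\Delta-2\eta>2\alpha$. Fix $a$. Every point of $S_a$ is within $\alpha$ of $\ell_a$ and at least $\theta_{ab}-\alpha$ away from $\ell_b$. Hence $f_a\ge\underline f_a$ on $S_a$, and $f_b\le\overline f_{ab}$ there for $b\ne a$.

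**Invariance and existence of the leader.** The function

$$
g(z)=\langle z,\ell_a\rangle\sin\alpha-|\mathbf P_{\ell_a}^\perp z|\cos\alpha
$$

is positively homogeneous, and it is superadditive by the triangle inequality. At a unit vector making angle $\theta$ with $\ell_a$, it equals $\sin(\alpha-\theta)$. So $g>0$ exactly on the interior of the cone $\mathcal K$ over $S_a$. For $x\in S_a$,

$$
g(F(x))\ge f_a(x)\sin\alpha-\sum_{b\ne a}f_b(x)\sin(\theta_{ab}-\alpha)\ge\frac{\mathbf I_a}{\sin\alpha}>0 .
$$

Lemma C.1, with a single label, shows that $S_a$ is forward invariant.

Let $u_a$ maximize $\Phi$ on $S_a$. Its orbit stays in $S_a$, and $\frac d{dt}\Phi=|v|^2$ along orbits, so $v(u_a)=0$. Thus $F(u_a)$ is a multiple of $u_a$. Since $F(u_a)\in\operatorname{int}\mathcal K$, the multiple is positive and $u_a\in\operatorname{int}S_a$.

**The two-point inequality.** We claim that

$$
\langle v(x)-v(y),x-y\rangle\le-\mathbf H_a|x-y|^2,\qquad x,y\in S_a. \tag{6}
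$$

Let $x\ne y$ and $\xi=(x-y)/|x-y|$. Since $\langle x,x-y\rangle=-\langle y,x-y\rangle=\frac12|x-y|^2$, the left side of Eq. 6 equals

$$
\sum_b\Big[\big(f_b(x)-f_b(y)\big)\langle x-y,\ell_b\rangle-\frac{|x-y|^2}2\big(f_b(x)\langle x,\ell_b\rangle+f_b(y)\langle y,\ell_b\rangle\big)\Big].
$$

Apply $(e^p-e^q)(p-q)\le\frac12(e^p+e^q)(p-q)^2$, which is $\tanh s\le s$ for $s=|p-q|/2$. The sum is then at most

$$
\frac{|x-y|^2}{2}\sum_{z\in\{x,y\}}\ \sum_b f_b(z)\Big[\beta r_b\langle\xi,\ell_b\rangle^2-\langle z,\ell_b\rangle\Big].
$$

For $b\ne a$, the bracket is at most $1+\beta r_b$. For $b=a$, orthogonality of $\xi$ and $x+y$ gives

$$
\langle\xi,\ell_a\rangle^2\le1-\frac{\langle x+y,\ell_a\rangle^2}{|x+y|^2}\le\sin^2\alpha .
$$

That bracket is thus at most $\beta r_a\sin^2\alpha-\cos\alpha$, which is negative because $\mathbf H_a>0$. The bounds on $f_a$ and $f_b$ now show that each inner sum is at most $-\mathbf H_a$. This proves Eq. 6.

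**Convergence.** By Eq. 6 and Grönwall's inequality, $|\phi_t(x)-u_a|\le e^{-\mathbf H_at}|x-u_a|$ for $x\in S_a$. An arc of length $\theta$ has chord $2\sin(\theta/2)$, so Eq. 5 with $\tau=e^{-\mathbf H_at}$ yields

$$
d_{\mathbb S}(\phi_t(x),u_a)\le e^{-\mathbf H_at}\,d_{\mathbb S}(x,u_a),\qquad x\in S_a. \tag{7}
$$

Hence $S_a\subseteq B_a$, and $S_a$ contains no other critical point. Next take $y=u_a$ in Eq. 6, divide by $|x-u_a|^2$, and let $x\to u_a$ along any unit tangent direction $\xi$. We obtain $\langle Dv(u_a)\xi,\xi\rangle\le-\mathbf H_a$. As $v$ is the gradient of $\Phi$, the maximum is nondegenerate.

The triangle inequality gives $\operatorname{supp}\mu_0^a\subseteq S_{\delta+\eta}^+(\ell_a)$, and this compact cap lies in $\operatorname{int}S_a$ because $\delta+\eta<\alpha$. This completes (i). The triangle inequality also gives (ii) and $D_{0,a}\le\alpha+\delta+\eta$.

Invariance gives $\operatorname{supp}\mu_t^a\subseteq S_a$. Squaring Eq. 7 and integrating against $\mu_0^a$ gives the first bound in (iii). Sending each group to its own leader gives $W_2^2(\mu_t,\mu_\infty)\le\sum_a\omega_aW_2^2(\mu_t^a,\delta_{u_a})$, and the second bound follows. ∎

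### C.3 Implicit Opinion Leader Dynamics: Proof of Theorem 2.5

Different components do not interact. Fix one, drop the index $k$ from $M$, $V$, $\lambda$, $\kappa$ and $x_\infty$, and write $S=S_\alpha^+(u_k)$. Any two points of $S$ have inner product at least $\cos2\alpha>0$.

**Invariance.** Take $\Xi=\mathcal I_k\times S$, $X_0(i,x)=x$ and

$$
F(X)(i,x)=\sum_j\mathsf P_{ij}\int_S e^{\beta\langle X(i,x),X(j,y)\rangle}X(j,y)\,d\nu_{j,0}(y).
$$

With $\nu_{i,t}=X_t(i,\cdot)_\#\nu_{i,0}$, Eq. 4 is exactly the characteristic equation of Eq. 1. The map $F$ is Lipschitz on bounded sets, and its values are nonnegative mixtures of the values of $X$. Lemma C.1 gives existence, uniqueness and $\operatorname{supp}\nu_{i,t}\subseteq S$.

**The two-time inequality.** Draw $(i,j)$ with probability $w_i\mathsf P_{ij}$. Then draw $x\sim\nu_{i,0}$ and $y\sim\nu_{j,0}$ independently, even if $i=j$. Put $U_t=X_t(i,x)$ and $Y_t=X_t(j,y)$. Since $w_i\mathsf P_{ij}$ is symmetric, the pair $(U_t,Y_t)$ is exchangeable, with marginals $\widehat\mu_t^k$. Differentiating $M_t=\mathbb E\,U_t$ and exchanging the pair in the first term gives

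$$
\dot M_t=\mathbb E\Big[e^{\beta\langle U_t,Y_t\rangle}\big(Y_t-\langle U_t,Y_t\rangle U_t\big)\Big]
=\mathbb E\Big[e^{\beta\langle U_t,Y_t\rangle}\big(1-\langle U_t,Y_t\rangle\big)U_t\Big]. \tag{8}
$$

We have $\lambda\le1$, because $n_k\ge2$ and

$$
1\le\sum_{i\in\mathcal I_k}\frac1{d_i}=\operatorname{tr}\mathsf P\le1+(n_k-1)(1-\lambda).
$$

Write the mean of $\nu_{i,t}$ as $M_t+z_i$. Then $\sum_iw_iz_i=0$. Since each such mean has norm at most $1$, we also have $\sum_iw_i|z_i|^2\le1-|M_t|^2=V_t$. The spectral theorem, applied to each coordinate of $(z_i)$, gives

$$
\mathbb E\langle U_t,Y_t\rangle=|M_t|^2+\sum_{i,j}w_i\mathsf P_{ij}\langle z_i,z_j\rangle
\le|M_t|^2+(1-\lambda)V_t=1-\lambda V_t. \tag{9}
$$

At every time $s$, the vector $M_s$ is an average of points of $S$, so $\langle U_t,M_s\rangle\ge\cos2\alpha$. Eqs. 8 and 9 therefore give

$$
\langle\dot M_t,M_s\rangle\ \ge\ \cos(2\alpha)\,e^{\beta\cos(2\alpha)}\,\mathbb E\big[1-\langle U_t,Y_t\rangle\big]\ \ge\ \kappa V_t,\qquad s,t\ge0. \tag{10}
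$$

**Convergence.** At $s=t$, Eq. 10 reads $\dot V_t\le-2\kappa V_t$. Hence $V_t\le V_0e^{-2\kappa t}$ and $|M_t|\to1$.

Let $x_\infty$ be any subsequential limit of $M_t$ as $t\to\infty$. It is a unit vector with $\langle x_\infty,u_k\rangle\ge\cos\alpha$, so it lies in $S$. For fixed $s$, Eq. 10 shows that $t\mapsto\langle M_t,M_s\rangle$ is nondecreasing. Hence $\langle x_\infty,M_s\rangle\ge|M_s|^2$ for every $s$.

For $0\le\theta\le\pi/2$, Eq. 5 gives $\sin\frac\theta2\ge\frac{2\theta}\pi\sin\frac\pi4$, that is, $\theta^2\le\frac{\pi^2}4(1-\cos\theta)$. Since $d_{\mathbb S}(U_s,x_\infty)\le2\alpha<\pi/2$,

$$
\sum_{i\in\mathcal I_k}w_iW_2^2(\nu_{i,s},\delta_{x_\infty})
=\mathbb E\,d_{\mathbb S}(U_s,x_\infty)^2
\le\frac{\pi^2}4\big(1-\langle M_s,x_\infty\rangle\big)
\le\frac{\pi^2}4V_s .
$$

This proves Eq. 2. The limits of different components lie in disjoint caps, so they are distinct. Finally, $1/n_k\le\chi_kw_i$ for $i\in\mathcal I_k$. Sending each component to its limit gives

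$$
W_2^2(\mu_t,\mu_\infty)\le\sum_k\frac{n_k}n\,\chi_k\sum_{i\in\mathcal I_k}w_iW_2^2(\nu_{i,t},\delta_{x_\infty^k}),
$$

and Eq. 3 follows from Eq. 2. ∎
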